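\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Fro}{\mathrm{F}}

\begin{document}

\begin{center}
    \rule{\linewidth}{2pt}

    \vspace{0.5cm}

    {\Large \bfseries Block Structure in Laplacian Optimal Transport via Symmetry}

    \vspace{0.3cm}

    \rule{\linewidth}{0.7pt}

    \vspace{0.5cm}

    Claude. Autonomous unpublished manuscript
\end{center}

\vspace{0.3cm}

\begin{abstract}
    Laplacian Optimal Transport (LapOT) matches two point clouds while penalizing couplings that vary along the edges of two similarity graphs. The main theorem of Samberg, Hur, Khoo, and Sharon bounds the distance from the optimal coupling to its average over the connected components of either graph. We give a simpler proof of this theorem. The idea is to average the cost instead of the coupling. The resulting problem is symmetric within each component, so its unique solution is block-constant. When the two problems are compared, the entropy and the second Laplacian term cancel exactly, and neither has to be estimated. A refinement of the comparison improves the bound by a factor of two, which is best possible, and gives a rate of convergence under strong regularization.
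\end{abstract}

\section{Introduction}
Optimal transport is a standard tool for matching two weighted point clouds \cite{peyre2019}. When the clouds consist of clusters, one would like points of the same cluster to be matched in nearly the same way. Samberg, Hur, Khoo, and Sharon \cite{samberg2026} pursue this through Laplacian Optimal Transport (LapOT), which adds one graph Laplacian penalty per cloud to entropic optimal transport. Their main theorem says that the optimal coupling is nearly constant on the connected components of the graphs. The error is controlled by the variation of the cost within components, the weight of the penalty, and the spectral gap.

Their proof, the only earlier one that we know of, tests the optimal coupling against its own block average. It must therefore follow the effect of averaging on each part of the problem. It checks that the average has the right marginals, uses concavity to show that the entropy does not decrease, and proves a trace inequality to show that averaging over one graph does not increase the Laplacian term of the other.

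We replace these three steps by one observation: if a problem has a unique solution and is unchanged by exchanging two rows, then those rows of the solution are equal. We apply it to the problem obtained by averaging the cost and deleting one Laplacian term. If $F, \pi^\star$ are the objective and solution of LapOT, and $G, \bar{\pi}$ are those of the averaged problem, we get
\begin{equation*}
    F(\pi^\star) \le F(\bar{\pi}) = G(\bar{\pi}) \le G(\pi^\star).
\end{equation*}
Both ends are evaluated at the same coupling, so the terms shared by $F$ and $G$ cancel. What remains gives the theorem in one line.

Section \ref{sec:lapot} reviews the background and sets up the two problems. Section \ref{sec:theory} proves the theorem and then, as a supplement, determines its best constant.

\paragraph{Notation.}
We keep the notation of \cite{samberg2026}. For matrices of equal size, $\langle A, B \rangle \triangleq \sum_{i, j} A_{i j} B_{i j}$, $\|A\|_\Fro^2 \triangleq \langle A, A \rangle$, and $\|A\|_\infty \triangleq \max_{i, j} |A_{i j}|$. We write $A \succeq B$ if $A - B$ is positive semidefinite, and $[n] \triangleq \{1, \ldots, n\}$. Given probability vectors $a \in \R^n$ and $b \in \R^m$, the set $\Pi_{a, b}$ of couplings consists of the nonnegative $n \times m$ matrices with row sums $a$ and column sums $b$. The entropy is $H(\pi) \triangleq - \sum_{i, j} \pi_{i j} (\log \pi_{i j} - 1)$, with $0 \log 0 = 0$. A vector is block-constant for a partition if it is constant on each part.

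\section{Laplacian Optimal Transport}
\label{sec:lapot}
We first recall the standard ideas behind the proof, and then define LapOT and its averaged version. The citations in this section are for credit only; the proofs use no result from them.

\subsection{Preliminaries: Laplacians, Symmetry, and Penalties}

\paragraph{Graph Laplacians.}
A graph on $[n]$ with symmetric weights $K_{i i'} \ge 0$ has as its Laplacian the symmetric matrix $L$ with
\begin{equation}
    \label{eq:laplacian}
    v^\top L v = \frac{1}{2} \sum_{i, i' = 1}^{n} K_{i i'} (v_i - v_{i'})^2.
\end{equation}
Thus $L \succeq 0$, and $L v = 0$ exactly when $v$ is constant on each connected component; see also \cite{vonluxburg2007}. Outside optimal transport, the distance from a Laplacian-regularized minimizer to its cluster averages has been bounded by Jung \cite{jung2024} for federated learning.

\paragraph{Symmetry of Minimizers.}
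It is a classical principle that a unique minimizer inherits every symmetry of its problem. In optimal transport, Korman and McCann \cite{korman2013} use it for capacity-constrained plans. Invariant optimal plans are also studied by Moameni \cite{moameni2013} and, for regularized discrete problems, by Takeda, Akagi, Marumo, and Niwa \cite{takeda2023}.

\paragraph{Penalty Methods.}
The usual analysis of penalty methods tests the penalized minimizer against the solution of the limiting problem, at which the penalty vanishes \cite{luenberger2008}. Our chain of inequalities follows this pattern.

\subsection{LapOT and Its Averaged Version}
Fix probability vectors $a \in \R^n$ and $b \in \R^m$, a cost $C \in \R^{n \times m}$, graph Laplacians $L_X \in \R^{n \times n}$ and $L_Y \in \R^{m \times m}$, and parameters $\lambda_x, \lambda_y, \lambda > 0$. LapOT is the problem of minimizing over $\Pi_{a, b}$ the function
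\begin{equation}
    \label{eq:F}
    F(\pi) \triangleq \langle \pi, C \rangle + \lambda_x \langle \pi, L_X \pi \rangle + R(\pi),
    \quad \text{where} \quad
    R(\pi) \triangleq \lambda_y \langle \pi, \pi L_Y \rangle - \lambda H(\pi).
\end{equation}
Note that $R$ does not depend on the order of the rows $\pi_1, \ldots, \pi_n \in \R^m$ of $\pi$, since $\langle \pi, \pi L_Y \rangle = \sum_i \pi_i^\top L_Y \pi_i$.

Let $P$ be the orthogonal projection onto $\ker L_X$. The averaged problem is to minimize over $\Pi_{a, b}$ the function
\begin{equation}
    \label{eq:G}
    G(\pi) \triangleq \langle \pi, P C \rangle + R(\pi).
\end{equation}
This is again a LapOT problem, with $P C$ and $0$ in place of $C$ and $L_X$. Every LapOT problem has exactly one solution, because its objective is continuous and strictly convex on the nonempty compact convex set $\Pi_{a, b}$. We write $\pi^\star$ for the minimizer of $F$ and $\bar{\pi}$ for the minimizer of $G$.

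\begin{remark}
    The coupling $\bar{\pi}$ appears in Proposition 1 of \cite{samberg2026} as the limit of $\pi^\star$ when $\lambda_x \to \infty$. The proof there also uses $P \bar{\pi} = \bar{\pi}$ and $F(\pi^\star) \le F(\bar{\pi})$, but it relies on the main theorem and obtains $P \bar{\pi} = \bar{\pi}$ from the three averaging steps. Our contribution is to notice that this identity follows from uniqueness alone, and that the main theorem in turn follows from it.
\end{remark}

\section{Theory}
\label{sec:theory}
We now prove Theorem 1 of \cite{samberg2026}. Let $\mu_1^X \le \cdots \le \mu_n^X$ be the eigenvalues of $L_X$, and let $P_{X, \ell}$ be the orthogonal projection onto the span of the first $\ell$ vectors of a corresponding orthonormal eigenbasis. Define $\mu_h^Y$ and $P_{Y, h}$ from $L_Y$ in the same way.

\begin{theorem}[Samberg, Hur, Khoo, and Sharon]
    \label{thm:main}
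    Suppose that
    \begin{itemize}
        \item[(i)] the graphs of $L_X$ and $L_Y$ have connected components $A_1, \ldots, A_r$ and $B_1, \ldots, B_s$;
        \item[(ii)] $a$ is constant on each $A_\alpha$, and $b$ is constant on each $B_\beta$.
    \end{itemize}
    Then $P_{X, r} \pi^\star$ results from averaging the rows of $\pi^\star$ within each $A_\alpha$, and $\pi^\star P_{Y, s}$ from averaging its columns within each $B_\beta$. These averages satisfy
    \begin{equation}
        \label{eq:main}
        \|\pi^\star - P_{X, r} \pi^\star\|_\Fro^2 \le \frac{\|P_{X, r} C - C\|_\infty}{\lambda_x \mu_{r + 1}^X}
        \quad \text{and} \quad
        \|\pi^\star - \pi^\star P_{Y, s}\|_\Fro^2 \le \frac{\|C P_{Y, s} - C\|_\infty}{\lambda_y \mu_{s + 1}^Y}.
    \end{equation}
    (The bounds presuppose $r < n$ and $s < m$, respectively; otherwise the left-hand side is zero.)
\end{theorem}
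\begin{proof}
    By \eqref{eq:laplacian}, $\ker L_X$ is the $r$-dimensional space of vectors constant on each $A_\alpha$. Hence $P_{X, r} = P$, this projection averages within each $A_\alpha$, and $L_X \succeq \mu_{r + 1}^X (I - P)$ with $\mu_{r + 1}^X > 0$.

    Exchange two rows whose indices lie in the same $A_\alpha$. This operation preserves $\Pi_{a, b}$, because the two entries of $a$ agree. It preserves $G$, because the two rows of $P C$ agree and $R$ ignores the order of rows. So it fixes the unique minimizer $\bar{\pi}$. Thus the rows of $\bar{\pi}$ are equal within each $A_\alpha$, which gives $L_X \bar{\pi} = 0$ and $\langle \bar{\pi}, C \rangle = \langle P \bar{\pi}, C \rangle = \langle \bar{\pi}, P C \rangle$. Therefore
    \begin{equation}
        \label{eq:chain}
        F(\pi^\star) \le F(\bar{\pi}) = G(\bar{\pi}) \le G(\pi^\star).
    \end{equation}
    Cancelling $R(\pi^\star)$ from the two ends yields the middle inequality in
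    \begin{equation}
        \label{eq:finish}
        \lambda_x \mu_{r + 1}^X \|\pi^\star - P \pi^\star\|_\Fro^2
        \le \lambda_x \langle \pi^\star, L_X \pi^\star \rangle
        \le \langle \pi^\star, P C - C \rangle
        \le \|P C - C\|_\infty.
    \end{equation}
    The first is $L_X \succeq \mu_{r + 1}^X (I - P)$ applied to each column, and the last holds because the entries of $\pi^\star$ are nonnegative and sum to one. The claims about columns are the claims about rows for $(\pi^\star)^\top$, which solves LapOT with data $(b, a, C^\top, L_Y, L_X)$ and parameters $(\lambda_y, \lambda_x, \lambda)$.
\end{proof}

The description of the kernel and the two outer inequalities in \eqref{eq:finish} are standard, and are used in \cite{samberg2026} as well. The simplification concerns the middle inequality, which we obtain without asking how $R$ behaves under averaging. Convexity enters only through the uniqueness of LapOT solutions, which is already needed to state the theorem. In fact, the argument proves the row bound for any minimizer of $F$ and any function $R$ that ignores the order of rows, convex or not, as long as $G$ has a unique minimizer.

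\begin{remark}
    The proof also covers every solution $\pi^\star$ when $\lambda = 0$. The minimizers of $G$ then form a nonempty compact convex set that is preserved by the row exchanges. Its unique element of least Frobenius norm is fixed by them and serves as $\bar{\pi}$.
\end{remark}

The rest of this section is not needed for Theorem \ref{thm:main}. By keeping the slack in the two inequalities of \eqref{eq:chain}, we obtain the best constant in \eqref{eq:main}. We also obtain a rate for the convergence $\pi^\star \to \bar{\pi}$ as $\lambda_x \to \infty$, which Proposition 1(i) of \cite{samberg2026} establishes by compactness. We state the result for rows; the version for columns follows by transposition.

\begin{proposition}
    \label{prop:sharp}
    Under the assumptions of Theorem \ref{thm:main}, with $r < n$,
    \begin{equation*}
        \|\pi^\star - P \pi^\star\|_\Fro^2 \le \frac{\|P C - C\|_\infty}{2 \lambda_x \mu_{r + 1}^X}
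        \quad \text{and} \quad
        \|\pi^\star - \bar{\pi}\|_\Fro^2 \le \frac{\|P C - C\|_\Fro^2}{8 \lambda \lambda_x \mu_{r + 1}^X}.
    \end{equation*}
    In the first bound, $2$ cannot be replaced by a larger absolute constant.
\end{proposition}
\begin{proof}
    We use the standard quadratic growth of a convex function at its minimizer. Suppose that $u$ minimizes $f$ over $\Pi_{a, b}$, and that $f - q$ is convex on $\Pi_{a, b}$ for a quadratic form $q$. For $v \in \Pi_{a, b}$ and $0 < t < 1$,
    \begin{equation*}
        f(u) \le f((1 - t) u + t v) \le (1 - t) f(u) + t f(v) - t (1 - t) q(v - u).
    \end{equation*}
    Subtracting $f(u)$, dividing by $t$, and letting $t \to 0$ gives $f(v) - f(u) \ge q(v - u)$.

    Since $x \log x - x^2 / 2$ is convex on $[0, 1]$, this applies to $G$ with $q(\pi) = \frac{\lambda}{2} \|\pi\|_\Fro^2$, and to $F$ with $q(\pi) = \frac{\lambda}{2} \|\pi\|_\Fro^2 + \lambda_x \langle \pi, L_X \pi \rangle$. Put $d = \|\pi^\star - \bar{\pi}\|_\Fro$ and $z = \|\pi^\star - P \pi^\star\|_\Fro$. As $L_X \bar{\pi} = 0$, we get
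    \begin{equation*}
        G(\pi^\star) - G(\bar{\pi}) \ge \frac{\lambda}{2} d^2
        \quad \text{and} \quad
        F(\bar{\pi}) - F(\pi^\star) \ge \frac{\lambda}{2} d^2 + \lambda_x \langle \pi^\star, L_X \pi^\star \rangle.
    \end{equation*}
    Because $F(\bar{\pi}) = G(\bar{\pi})$, the left-hand sides add up to $\langle \pi^\star, P C - C \rangle - \lambda_x \langle \pi^\star, L_X \pi^\star \rangle$. With the first inequality of \eqref{eq:finish}, this gives
    \begin{equation*}
        \lambda d^2 + 2 \lambda_x \mu_{r + 1}^X z^2 \le \langle \pi^\star, P C - C \rangle.
    \end{equation*}
    The right-hand side is at most $\|P C - C\|_\infty$, which proves the first bound. It also equals $\langle \pi^\star - P \pi^\star, P C - C \rangle$, since $P (P C - C) = 0$. The Cauchy--Schwarz inequality and maximization over $z$ then give the second bound:
    \begin{equation*}
        \lambda d^2 \le z \|P C - C\|_\Fro - 2 \lambda_x \mu_{r + 1}^X z^2 \le \frac{\|P C - C\|_\Fro^2}{8 \lambda_x \mu_{r + 1}^X}.
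    \end{equation*}

    For sharpness, take $n = m = 2$, $a = b = (1/2, 1/2)$, $\lambda_x = 1$, and
    \begin{equation*}
        L_X = L_Y = -C = J \triangleq \begin{bmatrix} 1 & -1 \\ -1 & 1 \end{bmatrix}.
    \end{equation*}
    Then $r = 1$, $\mu_2^X = 2$, and $P C = 0$, so the first bound reads $z^2 \le 1/4$. The couplings are the matrices $\pi(t)$ with entries $1/4 + t J_{i j}$, where $|t| \le 1/4$, and they satisfy $\|\pi(t) - P \pi(t)\|_\Fro^2 = 4 t^2$. As $\lambda_y, \lambda \to 0$, the function $F(\pi(t))$ converges uniformly to $8 t^2 - 4 t$, whose only minimizer is $t = 1/4$. Hence the optimal $t$ tends to $1/4$, and $z^2 \to 1/4$.
\end{proof}

\end{document}
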